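# An Inverse-Square Capacity Law for Cellular Flows with Worst-Case Slip on Well-Shaped Triangulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cellular flow, the plane is partitioned into cells, and each cell applies one velocity to all entities on it. The known safety proofs assume that entities follow this velocity exactly. We let every entity deviate adversarially by a small fraction $\varepsilon$ of the cell's speed, and we determine how much traffic can still be carried without collisions. Suppose the cells are well-shaped triangles whose size $L$ is large compared with the required separation $s$. Suppose also that they can translate their entities in any direction at speed up to $v$, and that no source touches its own target. For any fixed set of failed cells and any number of source-target pairs, the rates that can be guaranteed are, up to constant factors, the multicommodity flows in which each side has capacity
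$$\varphi=\frac vL\min\Big\{\frac{L^2}{s^2},\frac1{\varepsilon^2}\Big\}.$$
These rates are attained by a precomputed schedule that never senses an entity. The matching upper bound holds for every controller, including centralized ones with exact sensing, on every well-shaped convex partition. For a single pair on a triangulation, we also give a distributed protocol that is safe under arbitrary crashes and regains throughput $\Omega(\varphi)$ if a route survives.

**Keywords:** distributed traffic control, swarm robotics, fault tolerance, sensorless manipulation

## 1. Introduction

Modular conveyors, dense highway traffic, and particles driven by regional fields all have far fewer control inputs than moving objects. Johnson and Mitra [1], extending work with Manamcheri [2], model such systems as *cellular flows*. The environment is divided into *cells*, and the *entities* on a cell all move together. Each entity has a *color* that determines its source and target. A protocol must keep entities apart (*safety*) and bring them to their targets (*progress*), although cells may crash.

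The safety proof in [1] uses the fact that two entities on one cell never move relative to each other. Real packages slip, and real vehicles track a common velocity only approximately. An arbitrarily small deviation invalidates the proof, and the cell cannot repair the damage by itself, since its velocity has no effect on the relative positions of its entities. Spacing the entities further apart only postpones the collision. It is therefore unclear whether an imperfectly coupled system can carry dense traffic over long routes at all.

We answer this question for two kinds of deviation. Under *slip*, an entity's velocity may differ from its cell's by $\varepsilon$ times the cell's current speed. Under *drift*, it may differ by $\varepsilon$ times the maximum speed $v$, even while the cell is at rest. Throughout, $\varepsilon$ is small, cells are well shaped and of comparable size $L\gg s$, cells may translate in any direction, and no source touches its own target.

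An entity that crosses one cell can be displaced by about $\varepsilon L$. This suggests that a cell can carry
$$K=\min\{(L/s)^2,\ \varepsilon^{-2}\}$$
entities at a time, for a throughput of $\varphi=Kv/L$. There are two reasons to doubt this estimate. Errors might accumulate along a route or while entities wait, making it too high. A controller with sensors can correct entities by passing them back and forth across a side, so it might also be too low. We show that it is right, using three mechanisms.

(a) A *handover* passes an array of entities across a side one row at a time. It erases the component of every entity's error normal to that side, without measuring it.

(b) A *turning* rule makes entities cross nonparallel sides regularly. Successive handovers then contract the errors, which stay bounded forever.

(c) A *squeezing* strategy for the adversary attacks many groups of entities near a side at once. The side can split only one of these groups at a time, which limits what any controller can correct.

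**Contributions over Previous Work.** The protocols of [1, 2] assume $\varepsilon=0$, and their throughput is estimated by simulation. We prove the following.

(A) On a triangulation with any fixed set of failed cells, the capacity region is $\Theta(\varphi)$ times the multicommodity flow polytope, under both slip and drift (Theorems 2 and 3). The constants do not depend on the number of cells, the number of colors, or the lengths of routes. So deviations cost only a constant factor while $\varepsilon=O(s/L)$, and beyond this threshold capacity falls as $\varepsilon^{-2}$. The law extends to other convex partitions that satisfy a bend condition.

(B) For one color on a triangulation under slip, a distributed protocol is safe under arbitrary crashes. After the last crash it delivers every entity still connected to the target, with throughput optimal up to a constant factor (Theorem 1).

(C) The bend condition cannot simply be dropped. For every $\varepsilon>0$, a sufficiently long straight row of square cells carries at most five entities per round, however large the squares are (Proposition 1).

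**Paper Organization.** Section 2 gives the model and Section 3 the algorithms. Section 4 proves their safety, progress, and throughput. Section 5 proves the upper bounds. Sections 6–8 cover related work, discussion, and conclusions.

## 2. Physical System Model

We write $|x|$ for the Euclidean norm.

**Partitioning.** A polygonal environment is partitioned into $N$ convex polygonal cells. Any two cells are disjoint or meet in a common vertex or a common side. Cells with a common side are *neighbors*.

**Communications and Failures.** Time proceeds in synchronous rounds, each of which begins with an exchange of messages between neighbors. A cell may crash permanently between rounds. Its neighbors notice its silence before they next move, and the entities on it stay where they are. Let $G$ be the neighbor graph on the non-faulty cells. A side is *live* if it corresponds to an edge of $G$.

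**Entities, Sources, and Targets.** An entity is an open disc of radius $l$. Each color has a source cell and a target cell. At the start of a round, a source may place any finite number of entities of its color at chosen positions inside its cell. An entity is consumed when it is transferred to the target of its color. All cells are initially empty.

**Entity Movement.** In each round, every non-faulty cell $i$ chooses a velocity $u_i$ with $|u_i|\le v$, where $0<v<l$. An adversary then chooses a deviation $w_p$ for each entity $p$ on $i$, subject to
$$|w_p|\le\varepsilon|u_i|\quad\text{(slip model)},\qquad\text{or}\qquad |w_p|\le\varepsilon v\quad\text{(drift model)}.$$
The center of $p$ moves by $u_i+w_p$ to a *tentative* position. If the disc there meets no side of $i$, this is its new position. If it meets exactly one side $e$, and $e$ is live, then $p$ is *transferred* to the neighbor across $e$. Its new center lies on the neighbor's side at distance $l$ from the line of $e$, and has the same orthogonal projection on that line as the tentative center.

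Apart from the deviations, this differs from [1] in two ways. We allow any velocity of norm at most $v$, whereas a cell in [1] moves toward one of its sides. We also reset transferred entities orthogonally, which agrees with [1] for motion perpendicular to the side.

**Safety and Throughput.** Let $s\ge 2l$ be the required separation. An execution is *safe* if

1. centers of entities on the same cell are always at least $s$ apart, and
2. whenever a disc meets a side, it is transferred by the rule above and lands inside the receiving cell.

A *controller* chooses all velocities and placements, and may use the entire history of the system. Let $D_c(T)$ be the number of entities of color $c$ consumed in the first $T$ rounds. For a fixed set of faulty cells, a controller *guarantees* the rate vector $\lambda$ if, against every adversary, the execution is safe and $\liminf_T D_c(T)/T\ge\lambda_c$ for each $c$. The sets of nonnegative rate vectors that can be guaranteed are the capacity regions $\Lambda_{\rm drift}\subseteq\Lambda_{\rm slip}$.

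The *flow polytope* $\mathcal F$ consists of the vectors $\lambda$ for which the simple source-target paths of $G$ can be given nonnegative weights, totaling $\lambda_c$ for color $c$ and at most $1$ on each edge.

**Geometric Assumptions.** Fix a shape parameter $\kappa\ge1$. Constants, including those in $O,\Omega,\Theta$, depend only on $\kappa$ unless stated otherwise. The first assumption holds throughout.

**Assumption 1 (Well-Shaped System).**

(a) Every cell has diameter at most $L$, and every vertex is at distance at least $L/\kappa$ from every side not containing it.

(b) $L\ge C_0s$ and $0<\varepsilon\le1/C_0$, for a sufficiently large constant $C_0$.

(c) The source and target cells of each color have no point in common.

**Lemma 1.**

(a) *Distinct vertices are at least $L/\kappa$ apart, and so are disjoint cells.*

(b) *A point of a side $e$ at distance at least $t$ from both ends of $e$ is at distance at least $t/\kappa$ from every other side.*

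(c) *Every cell contains a disc of radius $L/(4\kappa^2)$, has $O(1)$ sides, and has $O(1)$ cells within distance $L$.*

(d) *In a triangular cell, all altitudes are at least $L/\kappa$ and all angles have sine at least $1/\kappa$.*

*Proof.* The distance between disjoint segments is attained at an endpoint of one of them, so disjoint sides are at least $L/\kappa$ apart. Of two distinct vertices, each lies on a side that avoids the other. This gives (a).

For (b), it remains to consider a side meeting $e$ at an angle $\theta$. If $\theta\ge\pi/2$, the distance is at least $t$. Otherwise the free end of the shorter side is within $L\sin\theta$ of the longer one. So $\sin\theta\ge1/\kappa$, and the distance is at least $t/\kappa$.

By (a) and (b), the midpoint of a side is at distance at least $L/(2\kappa^2)$ from all other sides. The cell thus contains a half-disc of that radius, and (c) follows by packing.

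The smallest altitude of a triangle has its foot on the longest side, so it is at least $L/\kappa$. The sine of an angle is an altitude divided by a side length, which gives (d). ∎

Two sides *form a bend* if the angle between their lines has sine at least $1/\kappa$.

**Assumption 2 (Bends).** Every cell with two or more live sides has two live sides that form a bend.

By Lemma 1(d), a triangulation satisfies Assumption 2 for every set of faulty cells. So does a fault-free rectangle of squares with at least two rows and two columns. We say explicitly when this assumption is used.

## 3. Traffic Control Algorithms

We describe one physical operation, *Handover*, and two algorithms built from it. *Relay* is a distributed protocol for one color. *Timetable* is a precomputed schedule for any number of colors. Neither reads the position of any entity.

**Preliminaries.** Let $Q$ and $B$ be sufficiently large constants. They will bound counts of platoons and of handovers that do not depend on the parameters below. A *period* is $T_0=\lceil10L/v\rceil$ rounds. Set
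$$\tau=s+6\kappa^2B\varepsilon vT_0,\qquad \alpha=40\kappa\tau,\qquad \rho=c_1L,\qquad k=\lfloor\rho/(4\alpha)\rfloor-1,$$
where the small constant $c_1$ is fixed below. The tolerance $\tau$ is $\Theta(s+\varepsilon L)$. By Assumption 1(b), $k\ge1$ and $k^2=\Theta(K)$.

A *frame* is a triangle, up to translation, with sides at most $2\alpha$ and altitudes at least $10\tau$. If its side vectors are $\pm a,\pm b,\pm(a-b)$, its *pattern* is
$$\{ma+nb:\ m,n\in\mathbb Z,\ \ |m|,|n|,|m+n|\le k\}.$$
These are the lattice points in the hexagon with vertices $\pm ka,\pm kb,\pm k(a-b)$, so the pattern does not depend on which side is called $a$. It has $\Theta(K)$ points, pairwise at least $10\tau$ apart and within $\rho/2$ of the origin.

A *platoon* is a translate of a pattern. Its points are called *sites*, and each site is assigned at most one entity. Sites are software state. The *error* of an entity is its actual center minus its site. A source creates a platoon with an entity exactly on every site.

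Each cell $i$ keeps at most $Q$ platoons in a *train*, with their centers equally spaced along a unit vector $g_i$. We choose $g_i$ so that its inner product with the outward unit normal of each side has absolute value at least a constant $\mu>0$. For Timetable, we also require positive inner products for two designated sides that form a bend. This is possible because the second condition leaves an arc of directions of length at least $1/\kappa$, and there are only $O(1)$ sides.

The spacing in the train is $\sigma=3\rho/\mu$. Each side $e$ then *faces* one end of the train: the center of the platoon at that end is nearer to the line of $e$ than all other centers by at least $3\rho$. The *front* is the end in direction $g_i$.

We choose $c_1$ so that $Q\sigma+10\rho\le L/(8\kappa^2)$. Between handovers the train is at *home*, with one of its platoons centered in the disc of Lemma 1(c). A cell translates its train by a vector $x$ in $\lceil|x|/v\rceil$ equal steps, so its speed is at least $v/2$ whenever $|x|\ge v$.

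**Handover.** Let $e$ be a live side between cells $i$ and $j$. Let $\nu$ be its unit normal pointing into $j$, and let $\pi_e$ be orthogonal projection onto its direction. For either cell, the *depth* of a point is its signed distance from the line of $e$, positive into that cell, minus $l$. An entity is transferred when its tentative depth is negative, and it arrives at depth $0$.

Let $P$ be the platoon at the end of $i$'s train facing $e$, and suppose its frame has a side vector $a$ parallel to $e$. The receiver may choose any new frame with the same side vector $a$. Write the old and new patterns in bases $(a,b)$ and $(a,b')$ with $\langle b,\nu\rangle,\langle b',\nu\rangle>0$, replacing $b$ by $a-b$, or $b'$ by $a-b'$, if necessary. These inner products are altitudes, so they are at least $10\tau$. *Row $n$* consists of the sites with second coordinate $n$.

Let $y_0$ be the point of depth $0$ in $j$ on the perpendicular bisector of $e$, and put
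$$y_n=y_0+n(\pi_eb-b').$$
The handover has three phases.

1. Cell $j$ adds an empty platoon $P'$ with the new frame at the end of its train facing $e$, and translates until $P'$ is centered at $y_k$. Cell $i$ translates until $P$ is centered on the bisector with row $k$ at depth $2\tau$.
2. For $n=k,k-1,\dots,-k$:
   - *Sweep.* Cell $i$ translates along $\nu$ until row $n$ has depth $-2\tau$. Meanwhile $j$ *creeps*: it applies velocity $\varepsilon v\nu$ but leaves its sites fixed. An entity transferred from site $(m,n)$ of $P$ is assigned site $(m,n)$ of $P'$.
   - *Step.* Cell $i$ rests while $j$ translates the center of $P'$ from $y_n$ to $y_{n-1}$.
3. Cell $i$ deletes $P$, and both trains return home.

If $i$ crashes, $j$ completes its part, possibly with vacant sites. If $j$ crashes before phase 3, then $i$ keeps $P$ and returns home. If this happens in phase 2, $i$ first backs away by $-4\tau\nu$.

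Phases 1 and 3 each involve translations of length at most $2L$. Phase 2 has $4k+2$ translations of total length at most $4\rho$. So a handover fits in one period. A cell takes part in at most one handover per period and otherwise rests.

**Relay.** Suppose the partition is a triangulation and there is one color. A cell holds at most one platoon, whose frame is the cell itself scaled by $\alpha/L$. This is a frame by Lemma 1(d). The frames of two neighbors have a common side vector parallel to their common side, so a handover is possible across every live side. The target deletes arriving platoons.

Routing is the distance-vector rule of [1]. The target has $\mathit{dist}=0$. In every round, each other cell sets $\mathit{dist}_i$ to one plus the minimum value among its non-faulty neighbors. If this is finite, it sets $\mathit{next}_i$ to the minimizing neighbor with the least identifier.

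The *lookahead* $A_i$ is the sequence $(\mathit{next}_i,\mathit{next}_{\mathit{next}_i})$, shortened to its first term if that is the target.

Cells have fixed labels in $\{1,\dots,46\}$ such that cells within graph distance four have different labels. Such labels exist because degrees are at most three. Time is divided into *slots*, assigned cyclically to the labels. A slot consists of a constant number of rounds for exchanging state within distance four, followed by two periods. In its own slots, cell $i$ applies the following rules.

1. If $i$ is the source, holds no platoon, and is not in the lookahead of any cell holding one, it creates a platoon stamped with the slot number.
2. If $i$ holds a platoon, it starts a *move* provided that
   - (i) the cells of $A_i$ are defined, non-faulty, different from $i$, and hold no platoon, and
   - (ii) the last cell of $A_i$ is the target, or is not in the lookahead of any cell holding an older platoon.

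A move hands the platoon along all of $A_i$, ignoring later routing changes. If a crash interrupts it, it ends after the current handover. Simultaneous moves involve disjoint cells.

**Timetable.** Fix the faulty cells and suppose Assumption 2 holds. In each cell $i$ with at least two live sides, designate live sides $e',e''$ that form a bend. Both face the front of the train.

For sides $e,f$ whose angle has sine at least $1/(2\kappa)$, let $\Delta(e,f)$ be a triangle with two sides of length $\alpha$ parallel to them. Its altitudes are at least $\alpha/(4\kappa)=10\tau$, so it is a frame. Cell $i$ stores its platoons with frame $\Delta(e',e'')$.

For each live side $e$ of $i$, choose $e^*\in\{e',e''\}$ whose angle with $e$ has sine at least $1/(2\kappa)$. This is possible because the sine of the angle between lines satisfies the triangle inequality.

The cell can use its neighbors across $e'$ and $e''$ as stacks, without disturbing the order of their own platoons. This gives three operations.

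- *Shunt* a platoon $P$ for side $e$. Hand out all platoons from the front, $P$ across $e^*$ and the others across the other designated side. Take them back with $P$ first or last, so that $P$ ends at whichever end is desired. As $P$ returns across $e^*$, change its frame from $\Delta(e',e'')$ to $\Delta(e^*,e)$, or conversely.
- *Send* $P$ across $e$ to $j$. Shunt $P$ to the end facing $e$. Hand it over with $j$'s frame $\Delta(e^*,e)$, and shunt it at $j$ into $j$'s storage frame.
- *Refresh.* Hand all platoons across $e'$ and back, then across $e''$ and back.

On the first edge of a route, the source omits the shunt and creates $P$ at the end facing $e$, with an equilateral frame having a side of length $\alpha$ parallel to $e$. On the last edge, the target keeps the frame and deletes $P$. Interior cells of a simple path have at least two live sides, so every shunt we need is defined.

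We use the following theorem of Leighton, Maggs, and Rao [3]. *Suppose packets are given edge-simple paths of length at most $d$, with at most $m$ paths using any edge. There is a store-and-forward schedule of $O(m+d)$ steps in which at most one packet crosses each edge per step and $O(1)$ packets wait at each edge.* Packets that have not left their origins, or have reached their destinations, do not count as waiting.

Given $\lambda\in\mathcal F$, take path weights realizing it. Choose an integer $m\ge N$ with $mf\ge1$ for every positive weight $f$. Put $\lfloor mf\rfloor$ packets on each path of weight $f$, and take the resulting schedule of $O(m)$ steps. Timetable repeats this schedule forever, with one platoon for each packet. In each step it performs the required sends and then refreshes every cell holding a platoon.

A cell holds $O(1)$ platoons, including those lent by a neighbor, and this determines $Q$. Each send or refresh uses $O(1)$ handovers among cells within graph distance two of the cell that starts it. These operations can therefore be divided into $O(1)$ classes, each consisting of operations on disjoint sets of cells. Running the classes in turn implements a step in a constant number of periods, and we take $B$ to be at least twice this number. If a shunt or refresh puts a platoon on its own target, its entities are consumed early and the platoon continues empty.

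## 4. Analysis of Traffic Control

We first show that handovers are safe while errors are small, and that turning keeps errors small. We then apply this to the two algorithms.

### 4.1 Safety and Collision Avoidance

**Lemma 2.** *In either model, suppose that up to some round all errors, including those of tentative centers, have norm at most $\tau$. Then the following hold up to that round.*

(a) *The execution is safe.*

(b) *The only transfers are those of row $n$ during its sweep, and a completed sweep between non-faulty cells transfers the whole row.*

(c) *In each round an error changes by at most $2\varepsilon v$. If the entity is transferred across $e$, the resulting error is then projected by $\pi_e$.*

*Proof.* Call a site *clear* if it lies in its cell at distance at least $l+2\tau$ from the boundary. An entity at a clear site touches no side. Sites at home are clear.

During phase 2, including any backing away, all sites of both trains are within $Q\sigma+10\rho\le L/(8\kappa^2)$ of the midpoint of $e$. Every other side is at least $L/(2\kappa^2)$ from that midpoint. So only $e$ can be touched, and transferred discs land inside the receiver.

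The centers of $P$ and $P'$ have depth at least $-\rho$. For $P'$ this uses $|y_n-y_0|\le4\alpha(k+1)\le\rho$. Sites of all other platoons therefore have depth at least $3\rho-\rho-\rho/2$ and are clear.

Consider the sweep and step for row $n$, assuming inductively that the earlier rows have been transferred. The later rows of $P$ have depth at least $8\tau$, and the earlier rows of $P'$ have depth at least $10\tau$. So only entities of row $n$ can touch $e$. Each of them is transferred by the end of the sweep, since otherwise it would have nonnegative depth while its site had depth $-2\tau$.

None of them returns. During the sweep, the creep outweighs any deviation toward $e$. The step is a translation by $b'-\pi_eb$, which has length at most $4\alpha=160\kappa\tau$ and normal component at least $10\tau$. The normal speed during the step is thus at least $v/(32\kappa)\ge\varepsilon v$. After the step, the sites of row $n$ are clear.

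A crash of the sender only leaves some sites of $P'$ vacant. If the receiver crashes in phase 2, the sender backs away at speed at least $v/2$, so nothing crosses $e$, and afterward its occupied sites are clear.

The clear points of a cell form a convex set. Every remaining translation moves each occupied site along a segment between clear points, so it causes no transfer. This proves (b).

Distinct entities on a cell have distinct sites, which are at least $10\tau$ apart. Their centers are then at least $8\tau\ge s$ apart. Entities on a crashed cell do not move. This proves (a).

Apart from transfers, an error changes only through the deviation and the creep, each of norm at most $\varepsilon v$. During the sweep of row $n$, site $(m,n)$ of $P'$ is
$$y_n+ma+nb'=y_0+ma+n\pi_eb.$$
It has depth $0$ and the same projection on $e$ as site $(m,n)$ of $P$. The transferred entity also has depth $0$ and keeps its projection on $e$. So its error loses its normal component and keeps its tangential one, which proves (c). ∎

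Call a period *costly* for an entity if its error can change in it. In the drift model, this is every period that the entity begins on a non-faulty cell. In the slip model, it is only a period in which its cell takes part in a handover. An entity *turns* when two successive transfers take it across sides that form a bend.

An algorithm has the *turning property* if, as long as the conclusions of Lemma 2 hold, any $B$ consecutive costly periods of an entity contain both transfers of a turn.

**Lemma 3.** *If an algorithm built from handovers has the turning property, then all errors remain at most $\tau$ and every execution is safe.*

*Proof.* Suppose not, and consider the first round in which a tentative error exceeds $\tau$. Lemma 2 applies before that round. Divide the costly periods of the offending entity into blocks of $B$, and let $E_n$ be the norm of its error after $n$ blocks, so $E_0=0$.

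Within a block, the error is changed by orthogonal projections and by increments of total norm at most $\beta=2B\varepsilon vT_0$. In a complete block, two successive projections come from a bend. Their product has operator norm at most $\sqrt{1-\kappa^{-2}}\le1-1/(2\kappa^2)$. By linearity,
$$E_{n+1}\le\Big(1-\frac1{2\kappa^2}\Big)E_n+\beta,$$
so $E_n\le2\kappa^2\beta$. The offending error is therefore at most $2\kappa^2\beta+\beta\le3\kappa^2\beta<\tau$, a contradiction. Safety follows from Lemma 2(a). ∎

### 4.2 Stabilization and Progress under Crashes

If moves were single hops, routing changes could send a platoon back and forth across one side many times, and its tangential errors would grow. Relay commits to two hops in order to prevent this.

**Lemma 4.** *In the slip model, Relay has the turning property for every $B\ge40$.*

*Proof.* The costly periods of an entity are the handovers of its own platoon. Consider a run of them that contains no turn. Any two sides of a triangular cell form a bend, so all transfers of the entity in this run are across one side. It therefore stays on two neighboring cells.

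A move that no crash interrupts either delivers the entity or makes it turn. So every move wholly inside the run, except possibly the last, is interrupted by a crash during its slot. The crashed cell is one of the at most $14$ cells within graph distance two of the two cells, and each cell crashes at most once. The run thus contains at most $15$ whole moves and two half moves, which make at most $32$ periods. ∎

**Theorem 1.** *Consider a triangulation satisfying Assumption 1, with one color, in the slip model. Every execution of Relay is safe, whatever crashes occur. After the last crash, every entity on a cell connected to the target in $G$ is eventually consumed. If the source is connected to the target in $G$, the throughput is $\Omega(\varphi)$.*

*Proof.* Safety follows from Lemmas 3 and 4.

For the rest, restrict attention to the target's component after the last crash, and let $d_i$ be the distance from $i$ to the target. By induction, $t$ rounds after that crash we have $\mathit{dist}_i\ge\min\{t,d_i\}$, and $\mathit{dist}_i\le d_i$ if $t\ge d_i$. So the pointers become fixed shortest-path pointers within $N+1$ rounds. Every move decided after that brings a platoon closer to the target.

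Suppose some platoon is never delivered. Each such platoon eventually stays on one cell. Choose one, $P$, whose final cell $i$ has the least $d_i$, and among those choose the oldest.

There are finitely many older platoons. Eventually each has been delivered or has stopped forever at a distance greater than $d_i$. The lookaheads of the stopped ones contain only cells at distance at least $d_i-1$. The last cell of $A_i$ is the target or has distance $d_i-2$, so condition (ii) holds for $P$ from then on.

The two rules prevent younger platoons from being created on, or ending a move on, a non-target cell of $A_i$. Platoons already on these cells leave, by the minimality of $d_i$. So condition (i) eventually holds at the start of every slot, and $P$ moves. This is a contradiction.

Now suppose the source is in the target's component. Eventually all platoons created before the routes stabilized have been delivered. The others follow one path in order of age, and rest only on every second cell of it. Call these cells $i_0,\dots,i_h$, where $i_0$ is the source. Condition (i) then implies condition (ii), and the source creates a platoon whenever it is empty in its slot.

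Let $t(n,j)$ be the cycle of $46$ slots in which the $n$th subsequent platoon leaves $i_j$. Then
$$t(n,j)\le1+\max\{t(n,j-1),\ t(n-1,j+1)\},$$
where $t(n,-1)$ means $t(n-1,0)$, and the second term is omitted for $j=h$. By induction, $t(n,j)\le t_0+2n+j$ for some $t_0$. In the long run, at least one platoon of $\Theta(K)$ entities arrives per two cycles, and a cycle lasts $O(L/v)$ rounds. ∎

### 4.3 Scheduling Entities of Many Colors

**Theorem 2.** *There is a constant $c>0$ with the following property. Under Assumptions 1 and 2, with a fixed set of faulty cells, for every $\lambda\in\mathcal F$, Timetable guarantees the rate vector $c\varphi\lambda$ in the drift model.*

*Proof.* Any $B$ consecutive periods contain a complete step. An entity present throughout a step is refreshed in it. It then returns across $e'$ and next leaves across $e''$, which is a turn. By Lemmas 3 and 2, every execution is safe and every handover has its intended effect.

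One repetition of the schedule takes $O(m)$ steps, or $O(mL/v)$ rounds. Along a path of weight $f>0$ it delivers $\lfloor mf\rfloor\ge mf/2$ platoons, each created with $\Theta(K)$ entities. The rate along that path is therefore $\Omega(\varphi f)$. ∎

## 5. Limits on Throughput

We now show that no controller does better by more than a constant factor. We work in the slip model, with any partition satisfying Assumption 1 and any fixed set of faulty cells. The controller is assumed safe against every adversary.

Set $\eta=L/(20\kappa)$ and $r=\eta/(20\kappa)$. By Assumption 1(b), we may suppose $s\le r/10$. Let $N_i(t)$ be the number of entities on cell $i$ whose centers are at least $2\eta$ from every vertex just before the motion of round $t$. The *work* of the cell is
$$W_i(T)=\sum_{t\le T}N_i(t)\,|u_i(t)|.$$
We construct an adversary that limits the work, and then show that every delivered entity requires work all along its route. We write $O_*(1)$ for a quantity bounded independently of $T$. For example, safety implies that the number of entities in the system is $O_*(1)$.

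### 5.1 The Adversary

**Coordinates near a Side.** For a side $e$, let $e^\circ$ be the part of $e$ at distance at least $\eta$ from its ends. By Lemma 1(b), $e^\circ$ is at least $20r$ from every other side.

For an entity $p$ on a cell with side $e$, let $z_e(p)$ be its center moved a distance $l$ straight toward the line of $e$. Let $x_e(p)$ be the signed distance of $z_e(p)$ from that line, nonpositive on one cell and nonnegative on the other. These coordinates remove the jump at a transfer.

In a round in which $p$ crosses no other side, $z_e(p)$ moves by $u_i+w_p$. If this takes $x_e(p)$ past $0$, then $p$ is transferred and $x_e(p)$ is reset to $0$. It follows that $z_e(p)$ moves by at most $2|u_i|$. Also, the reset never increases the difference in $x_e$ between two entities that began the round on the same cell.

Define a weight $\chi_e(p)$ that is $1$ when $z_e(p)$ is within $r$ of $e^\circ$, is $0$ when it is at least $2r$ away, and is linear in this distance in between. An entity has positive weight for at most one side. While it has positive weight for $e$, it cannot cross another side.

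Let $\gamma\in(0,1/8]$ be a parameter, and put
$$\delta=\gamma\varepsilon r,\qquad H=\lceil L/\delta\rceil .$$

**Captured Pairs.** Two entities on the same cell, with centers at most $\delta$ apart, are *vulnerable* if either

- (i) one of their centers is at least $r$ from the boundary of the cell, or
- (ii) for some side $e$ they have equal $x_e$, and one of them has $z_e$ within $3r$ of $e^\circ$.

The adversary maintains disjoint *captured* pairs, and all other entities are *free*. In each round, after the sources have placed their entities, it captures vulnerable pairs of free entities until none remains. In a captured pair on cell $i$, one member does not slip and the other slips straight toward it by $\varepsilon|u_i|$. A pair is dissolved only when a member is consumed.

**Lemma 5.** *The members of a captured pair stay together, on the cell where they were captured or on a neighbor. The sum of their cell's speeds over the life of the pair is at most $\gamma r$.*

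*Proof.* We argue by induction over rounds. While the members stay together, their distance falls by $\varepsilon|u_i|$ in each round. By safety, the sum of the speeds is then at most $\delta/\varepsilon=\gamma r\le r/8$.

In case (i), both centers therefore remain at least $r/2$ from the boundary, and neither entity can be transferred. In case (ii), both points $z_e$ remain within $4r$ of $e^\circ$, so no other side can be crossed. The slip is parallel to $e$, so the two values of $x_e$ remain equal. Any transfer across $e$ takes both members together and preserves their distance. ∎

**Squeezed Groups.** Fix a side $e$. A *group* is a nonempty set $S$ of at most $2H$ free entities with positive weight for $e$. Its *width* is $\max_Sx_e-\min_Sx_e$, and its *value* is
$$\operatorname{val}(S)=\frac\delta H\Big(\sum_{p\in S}\chi_e(p)-H\Big)-\operatorname{width}(S).$$
A group has value at most $\delta$.

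Let $\Psi_e$ be the largest total value of a family of disjoint groups, so $0\le\Psi_e=O_*(1)$. Adding a free entity cannot decrease $\Psi_e$. Deleting an entity $p$ from a family decreases the total value by at most $(\delta/H)\chi_e(p)\le\delta/H$.

**Lemma 6.** *There is a family attaining $\Psi_e$ with the following properties.*

(a) *Every group has more than $H$ members, and at most one group has members on both cells of $e$.*

(b) *If $m_i$ groups lie wholly on cell $i$, and $n_i$ free entities on $i$ have $\chi_e=1$, then $n_i\le4Hm_i+6H^2$.*

*Proof.* Start with any optimal family, and associate with each group the interval $[\min x_e,\max x_e]$. In each connected component of the union of these intervals, sort the members by $x_e$. Break ties at $0$ by putting the members on the nonpositive cell first. Cut this list into consecutive groups with the same sizes as before.

The new widths sum to at most the length of the component, which is at most the sum of the old widths. The other terms of the total value are unchanged, so the new family is optimal. Only the component containing $0$ can involve both cells, and at most one of its groups does. Finally, discard the groups of nonpositive value. Every remaining group has total weight greater than $H$. This proves (a).

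The $n_i$ entities in (b) have values of $x_e$ in an interval of length $r$. Cut it into at most $\lceil2r/\delta\rceil\le H$ pieces of length at most $\delta/2$. Within each piece, form as many groups of exactly $2H$ entities as possible. This gives at least $n_i/(2H)-H$ groups, each of value at least $\delta/2$.

These groups could replace the at most $m_i+1$ groups of our family that have a member on $i$. By optimality,
$$\frac\delta2\Big(\frac{n_i}{2H}-H\Big)\le(m_i+1)\delta,$$
which gives (b). ∎

In every round, after making its captures, the adversary chooses such a family for every side. In a group $S$ lying wholly on cell $i$, each member $p$ slips in the direction of decreasing $x_e$ by
$$\min\{\varepsilon|u_i|,\ x_e(p)-\min\nolimits_Sx_e\}.$$
All other free entities have no slip. Groups for different sides are disjoint, so this defines a single legal adversary for the whole system.

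### 5.2 Bounding the Work

Let $D(T)$ be the largest number of entities consumed on any one cell in the first $T$ rounds.

**Lemma 7.** *Against this adversary, every cell satisfies*
$$W_i(T)\le C_\gamma KvT+C\gamma L\,D(T)+O_*(1),$$
*where $C$ depends only on $\kappa$, and $C_\gamma$ only on $\kappa$ and $\gamma$.*

*Proof.* We have $H=O(1/(\gamma\varepsilon))$ and $v\le s$. So there is $A_\gamma\ge1$, depending only on $\kappa$ and $\gamma$, such that $Hv\le\gamma r$ whenever $\varepsilon\ge A_\gamma s/L$.

If $\varepsilon<A_\gamma s/L$, then $K\ge(L/s)^2/A_\gamma^2$. Safety allows only $O((L/s)^2)$ entities on a cell, and the lemma follows. We may therefore assume that $K=\varepsilon^{-2}$ and $Hv\le\gamma r$.

A *departure* is the capture or consumption of a free entity. Let $R$ be the largest number of departures on any one cell in the first $T$ rounds. All but $O_*(1)$ of the pairs captured on a cell have been dissolved by round $T$. By Lemma 5, each was dissolved by a distinct consumption on that cell or a neighbor. Hence
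$$R\le O(D(T))+O_*(1).\tag{1}$$

Every entity counted in $N_i(t)$ is captured, or is free and at least $r$ from the boundary, or is free and has $\chi_e=1$ for a side $e$ of $i$. We bound the three contributions in turn.

By Lemma 5, captured entities contribute $O(\gamma rR)$.

Free entities at least $r$ from the boundary are pairwise more than $\delta$ apart, since no two are vulnerable. There are $O(H^2)$ of them at a time, and they contribute $O(H^2vT)$.

For the third kind, fix a side $e$ and follow its chosen family through one round. For a group lying wholly on cell $i$, each weight changes by at most $2|u_i|/r$. The first term of its value thus falls by at most
$$\frac\delta H\cdot2H\cdot\frac{2|u_i|}r=4\gamma\varepsilon|u_i|\le\frac{\varepsilon|u_i|}2.$$
There are three cases.

- If the group's width exceeds $\varepsilon|u_i|$, the width falls by at least $\varepsilon|u_i|$. The value rises by at least $\varepsilon|u_i|/2$.
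- Otherwise the group *collapses*: all its members end the round on one cell with equal $x_e$. Its value changes by at least $-\varepsilon|u_i|/2\ge\varepsilon|u_i|/2-\varepsilon v$.
- The at most one group that involves both cells has no slip. Its width grows by at most $2v$, and its value falls by at most $3v$.

A collapsed group has at least $H+1$ members. Their points $z_e$ lie within $3r$ of $e^\circ$, on a segment of length at most $L$ parallel to $e$. Two of them are therefore within $L/H\le\delta$ of each other and form a vulnerable pair. So some member is consumed in this round or captured in the next. Distinct collapses give distinct departures, and there are at most $2R+O_*(1)$ collapses at $e$.

To obtain a family for the next round, delete the members that have departed and those whose weight has become zero. Each departure costs at most $\delta/H$, and the other deletions cost nothing. Summing over rounds and using $0\le\Psi_e=O_*(1)$, we get
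$$\frac\varepsilon2\sum_{t\le T}m_i(t)|u_i(t)|\le3vT+2R\Big(\frac\delta H+\varepsilon v\Big)+O_*(1).$$
By Lemma 6(b),
$$\sum_{t\le T}n_i(t)|u_i(t)|\le\Big(\frac{24H}\varepsilon+6H^2\Big)vT+16R(\gamma r+Hv)+O_*(1).$$
Sum this over the $O(1)$ sides of $i$ and add the first two contributions. The lemma follows from (1), $Hv\le\gamma r$, and $H=O(1/(\gamma\varepsilon))$. ∎

### 5.3 From Work to Throughput

An entity could pass through a cell by cutting a corner, where work is not counted. The next lemma shows that it must still cause work nearby.

**Lemma 8.** *An entity that visits cell $i$ and is consumed by round $T$ contributes at least $r/4$ to $\sum_jW_j(T)$, where $j$ ranges over the cells within distance $L$ of $i$. Arrival at the target counts as a visit.*

*Proof.* Consider the successive centers of the entity, including its landing point on the target. Consecutive centers are at most $2v+2l\le2s$ apart. The first and last are at least $20\eta$ apart, by Assumption 1(c) and Lemma 1(a).

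Let $q$ be one of these centers on $i$. Some other center is at least $10\eta$ from $q$. We claim that some center $o$ is within $7\eta$ of $q$ and at least $3\eta$ from every vertex. If $q$ itself does not qualify, it is within $3\eta$ of a vertex. Follow the sequence from $q$ toward the distant center until the distance from this vertex first reaches $3\eta$. That distance is then less than $4\eta$. Vertices are at least $20\eta$ apart, so this center qualifies.

The disc of radius $3r$ about $o$ meets at most one side, because it can meet a side $e$ only in $e^\circ$. Follow the sequence from $o$, forward or backward in time, until it first leaves the disc of radius $r$ about $o$. All centers in this stretch are within $2r$ of $o$. They are therefore at least $2\eta$ from every vertex and within $L$ of $i$.

All transfers in the stretch are across one side $e$. If there are any, then $z_e$ changes by at least $r-2l$ over the stretch, and by at most twice the cell's speed in each round. If there are none, the same holds for the center itself. The speeds thus sum to at least $(r-2l)/2\ge r/4$. ∎

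**Theorem 3.** *There is a constant $C$ with the following property. Under Assumption 1, with any fixed set of faulty cells, every rate vector that a controller guarantees in the slip model lies in $C\varphi\mathcal F$.*

*Proof.* For each cell, count the entities that visit it and are consumed by round $T$. Let $M$ be the largest of these counts, so $D(T)\le M$. By Lemmas 1(c), 7, and 8,
$$\frac r4M\le C'\big(C_\gamma KvT+\gamma LM\big)+O_*(1),$$
where $C'$ depends only on $\kappa$. Since $r=L/(400\kappa^2)$, we can choose $\gamma$, depending only on $\kappa$, with $C'\gamma L\le r/8$. Then $M\le C\varphi T+O_*(1)$.

Each consumed entity follows a walk in $G$ from its source to its target. Erasing loops gives $D_c(T)$ simple paths for each color $c$, with at most $M$ paths on any edge. So $(D_c(T))_c\in M\mathcal F$. The set $\mathcal F$ is closed, and is closed under decreasing coordinates. Dividing by $T$ and letting $T\to\infty$ proves the theorem. ∎

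### 5.4 Straight Corridors

Without bends, capacity can be far smaller than $\varphi$.

**Proposition 1.** *Consider a row of $m\ge3$ square cells of side $L\ge4l$, with the source and target at its ends. In the slip model, no controller guarantees a rate above*
$$1+\frac4{\varepsilon(m-2)}.$$

*Proof.* Let $\delta'=\varepsilon(m-2)L/4$. Entities that leave the source in the same round have the same longitudinal coordinate. Among those not already captured, the adversary captures pairs at distance at most $\delta'$ until none remains. Within each pair, one member slips toward the other as before. There is no other slip.

All live sides are parallel, and all slip is parallel to them, so a captured pair is never separated. By safety, the sum of its cell's speeds is at most $\delta'/\varepsilon=(m-2)L/4$. Reaching the target requires a sum of at least $(m-2)(L-2l)\ge(m-2)L/2$. So captured entities are never delivered.

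The uncaptured entities that leave the source in any one round are more than $\delta'$ apart. There are at most $1+L/\delta'$ of them, and every delivered entity is among them in some round. ∎

For example, take $\varepsilon=s/L$ and $m\ge2+1/\varepsilon$. The row of squares carries at most five entities per round. After every square is cut along a diagonal, the same corridor carries $\Omega(vL/s^2)$ entities per round by Theorem 2. For fixed $s$ and $v$, doubling the number of cells improves throughput by an unbounded factor.

### Summary of Results

Under Assumptions 1 and 2, with a fixed set of faulty cells, Theorems 2 and 3 give
$$c\,\varphi\,\mathcal F\ \subseteq\ \Lambda_{\rm drift}\ \subseteq\ \Lambda_{\rm slip}\ \subseteq\ C\,\varphi\,\mathcal F,\qquad \varphi=\frac vL\min\Big\{\frac{L^2}{s^2},\frac1{\varepsilon^2}\Big\}.$$
For triangulations, Assumption 2 is automatic. For one color on a triangulation we have $\mathcal F\subseteq[0,3]$, so the throughput of Relay in Theorem 1 is also optimal up to a constant factor.

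## 6. Related Work

The model, its safety and progress requirements, and the routing rule in Relay come from [1, 2], which are the closest earlier work. The question also originates with those authors: a passage commented out in the arXiv source of [1] identifies relaxed coupling as a need of practical applications. We know of no earlier capacity theorem for cellular flows with imperfect coupling.

Particles moved by a common input are studied in tilt models [4], including recent constructions that permute particles with worst-case optimal numbers of moves [5]. That work assumes exact motion and uses obstacles to break symmetry. Jang, Ceron, and Xiao [6] enforce per-agent safety for a collective driven by one broadcast affine field. For individually controlled robots, bounds on reconfiguration time are known in rectangles [7] and in simple polyominoes [8]. These results concern other models and do not bound sustained traffic under adversarial deviations.

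Several of our tools are classical. Reducing uncertainty by motion alone is the principle of sensorless manipulation [9, 10], which has also been developed for actuator arrays [11]. Interleaving restoration with useful operations goes back to von Neumann [12]. The contraction in Lemma 3 is that of successive orthogonal projections, as in Kaczmarz's method [13]. Shunt is railway sorting with stacks [14], and the packet schedule is from [3].

The squeezing adversary was suggested by the spanning trees and matchings with low crossing number of Chazelle and Welzl [15], in which a line separates few of many pairs. Here the controller keeps rearranging the points, and the potential $\Psi_e$ lets the adversary regroup them without losing its progress.

## 7. Discussion

**Choosing the Cell Size.** For fixed $s$, $v$, and $\varepsilon$, the capacity of a side grows linearly with $L$ up to $L=s/\varepsilon$ and then falls as $1/L$. Under our assumptions, cells of size $\Theta(s/\varepsilon)$ are therefore the largest that preserve the full order of flow per unit width. Each then carries $\Theta(\varepsilon^{-2})$ entities. Halving the slip allows about a quarter as many cells to serve the same area, whereas adding sensors changes capacity by at most a constant factor.

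**Turns and Geometry.** In the simulations of [1], turns reduce throughput. With imperfect coupling, turns also remove errors, and Proposition 1 shows that a route without them can be much worse. Our algorithms use only the middle of each side. For this reason, and because cells may translate freely, they do not need the projection and transfer-feasibility assumptions of [1].

**Limitations.** Timetable is computed for known rates and a fixed set of faulty cells. We do not prove multi-color recovery from crashes that occur while it runs. Theorem 1 is stated only for slip, and its safety claim cannot hold under drift: if crashes isolate a non-faulty cell holding two entities, the adversary can drive them together. The upper bounds use coordinated, adaptive slip, and independent random slip may allow higher rates at a small risk of collision. We have not tried to optimize the constants.

## 8. Conclusion

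We determined, up to constant factors, the capacity of cellular flows with worst-case slip or drift on well-shaped triangulations with fixed failures. A cell can safely carry $\Theta(\min\{(L/s)^2,\varepsilon^{-2}\})$ entities of through traffic, independently of the length of their routes. Handovers across nonparallel sides attain this without sensing, and feedback cannot improve its order. For one color under slip, the same rate is compatible with distributed operation and arbitrary crashes.

It remains to find the corresponding law for random slip and for partitions with long, thin cells. Our upper bound also leaves open how many entities can be stored indefinitely under drift by circulating them close to a vertex.

## References

[1] T. T. Johnson and S. Mitra. Safe and stabilizing distributed multi-path cellular flows. *Theoretical Computer Science* 579, 2015. arXiv:1209.2058.

[2] T. T. Johnson, S. Mitra, and K. Manamcheri. Safe and stabilizing distributed cellular flows. *ICDCS*, 2010.

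[3] F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica* 14:167–186, 1994.

[4] A. T. Becker, E. D. Demaine, S. P. Fekete, J. Lonsford, and R. Morris-Wright. Particle computation: complexity, algorithms, and logic. arXiv:1712.01197.

[5] S. P. Fekete, J. Friemel, J.-M. Reinhardt, and C. Scheffer. Reconfiguration of externally controlled particles in simple, constructible domains. arXiv:2611.37557.

[6] S. Jang, S. Ceron, and W. Xiao. Per-agent-safe navigation of globally driven robot collectives via affine field design. arXiv:2611.17859.

[7] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer. Coordinated motion planning: reconfiguring a swarm of labeled robots with bounded stretch. arXiv:1801.01689.

[8] S. P. Fekete, R. Kosfeld, P. Kramer, J. Neutzner, C. Rieck, and C. Scheffer. Coordinated motion planning: multi-agent path finding in a densely packed, bounded domain. arXiv:2409.06486.

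[9] M. A. Erdmann and M. T. Mason. An exploration of sensorless manipulation. *IEEE Journal of Robotics and Automation* 4, 1988.

[10] K. Y. Goldberg. Orienting polygonal parts without sensors. *Algorithmica* 10, 1993.

[11] K.-F. Böhringer, B. R. Donald, and N. C. MacDonald. Programmable force fields for distributed manipulation, with applications to MEMS actuator arrays and vibratory parts feeders. *International Journal of Robotics Research* 18, 1999.

[12] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, Princeton University Press, 1956.

[13] S. Kaczmarz. Angenäherte Auflösung von Systemen linearer Gleichungen. *Bulletin International de l'Académie Polonaise des Sciences et des Lettres A*, 1937.

[14] D. E. Knuth. *The Art of Computer Programming*, Volume 1, Section 2.2.1. Addison-Wesley, 1968.

[15] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry* 4, 1989.
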